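# An Exact Stability Threshold for Weight Averaging in Low-Precision Training

Claude

*Autonomous unpublished manuscript*

## Abstract

SWALP averages low-precision SGD iterates. Its guarantees are proved for fixed-point weights, while its deep learning experiments use block floating point. We determine when a guarantee is possible in such formats. Consider any format with unlimited exponent range and worst-case angular error $\varphi\in(0,\pi/2)$. Unbiased rounding can keep SGD bounded in mean on all smooth strongly convex objectives of condition number $\kappa$ if and only if $\kappa<\cot^2(\varphi/2)$. At or above this threshold, a single objective, whose Hessian has an arbitrarily small Lipschitz constant, makes the average diverge in mean. This holds for every prescribed non-summable learning rate schedule, even with momentum or a full-precision accumulator. For one block of $B\ge2$ mantissas in $\{-n,\dots,n\}$, the threshold is within $10$ of $16n^2/(B-1)$. On quadratics, by contrast, a suitable step size preserves SWALP's $O(1/T)$ rate up to $\kappa$ of order $n^2/\log B$. The positive results assume bounded gradient noise.

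## 1. Introduction

Storing weights in few bits saves memory, but every update must then be rounded. Yang et al. (2019) proposed SWALP, which rounds stochastically and averages the iterates. On a fixed-point grid with gap $\delta$, they prove convergence at rate $O(1/T)$ for quadratics. For strongly convex objectives with an $M$-Lipschitz Hessian, they bound the limiting squared error by a multiple of $M^2\delta^2$.

Their neural network experiments use *block floating point* (BFP), in which a block of weights shares one exponent. The gap now grows with the largest weight in the block. Rounding errors can therefore enlarge the weights, which enlarges later rounding errors. The fixed-point analysis does not see this feedback.

We show that one geometric quantity decides whether the feedback can be controlled: the largest angle $\varphi$ between a direction and the nearest representable direction. Assuming an unlimited exponent range, and bounded gradient noise in the upper bounds, we prove the following.

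- **An exact threshold for every format with $0<\varphi<\pi/2$.** If $\kappa<\cot^2(\varphi/2)$, some unbiased quantizer keeps SWALP bounded in mean (Theorem 2). Otherwise, for every $M>0$, one objective defeats all unbiased quantizers and all prescribed non-summable schedules (Theorem 3). Momentum and full-precision accumulators do not move the threshold.
- **Its value for BFP.** For a single block, or for real-valued scales, the threshold is $16n^2/(B-1)$ up to an additive $10$. For $\kappa\ge20$, a word length of $\frac12\log_2(\kappa B)+O(1)$ is necessary, and it is sufficient with ordinary stochastic rounding (Theorem 4). With enough blocks, divergence can be made almost sure (Theorem 5).
- **A separation from quadratics.** For quadratics, $\frac12\log_2\kappa+\frac12\log_2\ln(eB)+O(1)$ bits suffice (Theorem 1). So the cost of a large block rises from $O(\log\log B)$ bits at $M=0$ to $\frac12\log_2B$ bits at every $M>0$.

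## 2. Related Works

**Low-Precision Training.** Li et al. (2017) and Li & De Sa (2019) give upper bounds for SGD with stochastic rounding. Yang et al. (2019) also prove a lower bound, a finite error floor for the unaveraged fixed-point iterate. Kim & Park (2026) prove hitting-time and error lower bounds for quadratics on bounded fixed-point grids. Wang & Mahoney (2026) derive scaling laws for the error caused by stochastic rounding. Our question is when the error of the average stays finite at all.

**Compressed Iterates.** The closest results concern unbiased quantizers satisfying $\mathbb E\|Q(v)-v\|^2\le\omega\|v\|^2$. Khaled & Richtárik (2019) prove stability of gradient descent for $\omega\kappa\le1/73$ and observe divergence experimentally at larger $\omega$. Chraibi et al. (2019) improve the condition to $\omega\kappa<1/2$. Dorfman et al. (2023) give a one-dimensional example in which gradients at compressed weights lead to a suboptimal point. We sharpen the contraction argument of Chraibi et al. to $\omega\kappa\le4$ and show that the constant $4$ cannot be increased. We know of no earlier matching necessary condition for a given format that covers all unbiased rounding rules and step sizes.

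**Geometry of Formats.** Zadeh & Constantinides (2026) use worst-case angular error to compare number formats. Our theorems give that quantity an exact meaning for training. The quantizer in Theorem 2 uses the convex-hull idea of Gandikota et al. (2021). Related questions about how coarse a stabilizing quantizer can be arise in linear control (Elia & Mitter, 2001; Bullo & Liberzon, 2006).

## 3. Methods

### 3.1. Quantization

**Formats.** A *format* is a closed set $\mathcal C\subset\mathbb R^d$ with $2\mathcal C=\mathcal C$. This models floating-point and block-scaled numbers with unlimited exponent range. Its *covering angle* $\varphi$ and its *threshold* $\kappa_*$ are defined by
$$\cos\varphi=\min_{\|u\|=1}\ \max_{w\in\mathcal C\setminus\{0\}}\frac{u\cdot w}{\|w\|},\qquad \kappa_*=\cot^2(\varphi/2).$$
We assume $0<\varphi<\pi/2$, which forces $d\ge2$. An *unbiased quantizer* is a random map $Q:\mathbb R^d\to\mathcal C$ with $\mathbb E\,Q(v)=v$.

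**Block Floating Point.** Split $d=kB$ coordinates into $k$ blocks of size $B\ge2$. A representable block is a scale $\Delta$ times a vector in $\{-n,\dots,n\}^B$, where $n\ge2$. Word length $W$ corresponds to $n=2^{W-1}-1$. Scales are either *dyadic* (powers of two, as in SWALP) or *real* (any positive number).

*Standard rounding* gives each nonzero block $v_b$ the smallest allowed scale $\Delta_b\ge\|v_b\|_\infty/n$, so $\Delta_b\le2\|v_b\|_\infty/n$. It then rounds each coordinate, independently and without bias, to an adjacent multiple of $\Delta_b$. Zero blocks stay zero. The exponent rule of Yang et al. can clip the largest entries. Ours never clips, matching the no-overflow assumption in their theory.

Each coordinate has variance at most $\Delta_b^2/4$, and with real scales the largest coordinate is exact. Hence
$$\mathbb E\|Q(v)-v\|^2\le\omega\|v\|^2,\qquad \omega=\begin{cases}(B-1)/(4n^2)&\text{for real scales},\\ B/n^2&\text{for dyadic scales}.\end{cases}\tag{1}$$

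### 3.2. Algorithm

Let $\mathcal F(\mu,L)$ be the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient. Let $\mathcal F(\mu,L,M)$ contain those whose Hessian is $M$-Lipschitz in operator norm. Write $w^*$ for the minimizer, $\kappa=L/\mu$, and $q=(\kappa-1)/(\kappa+1)$. Then
$$\kappa<\kappa_*\iff q<\cos\varphi .$$

From a fixed $w_0\in\mathcal C$, SWALP with cycle length $c$ runs for $T=cK$ steps and computes
$$v_t=w_{t-1}-\alpha\big(\nabla f(w_{t-1})+\xi_t\big),\qquad w_t=Q(v_t),\qquad \bar w_K=\frac1K\sum_{j=1}^Kw_{jc}.$$
The noise $\xi_t$ has mean zero given the past. Our upper bounds assume $\|\xi_t\|\le G$.

### 3.3. Momentum and Accumulators

Our main lower bound covers a larger class. An *unbiased method* keeps an accumulator $x_t\in\mathbb R^d$, a velocity $p_t\in\mathbb R^d$ and weights $w_t\in\mathcal C$, all integrable. It starts from a fixed $x_0$ and $p_0=0$, and satisfies
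$$\mathbb E_{t-1}[p_t]=\rho_tp_{t-1}+\nabla f(w_{t-1}),\qquad \mathbb E_{t-1}[x_t]=x_{t-1}-\alpha_t\,\mathbb E_{t-1}[p_t].\tag{2}$$
Here $\mathbb E_{t-1}$ conditions on the history through step $t-1$. The schedules $\alpha_t,\rho_t\ge0$ are deterministic, with $\sum_t\alpha_t=\infty$. The output is $\bar x_K=\frac1K\sum_{j=1}^Kx_{jc}$.

SWALP is the case $x_t=w_t$, $\rho_t=0$. Unbiased quantization of gradients and velocities is allowed. So is a full-precision accumulator, with any rule for choosing $w_t$, including round-to-nearest. Projection, biased rounding of the accumulator and adaptive preconditioning are not covered.

## 4. Convergence Analysis

We begin with quadratics (Sec. 4.1), then give the exact threshold for strongly convex objectives (Sec. 4.2) and evaluate it for BFP (Sec. 4.3). Proofs are in the appendix.

### 4.1. Quadratic Objectives

Bound (1) grows linearly in $B$. On quadratics this is pessimistic, because the rounding errors that reach any one coordinate largely cancel.

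**Theorem 1.** *Run SWALP in BFP with standard rounding.*

*(a) Let $f\in\mathcal F(\mu,L)$ be quadratic, and suppose $0<\alpha\le1/L$ and $n^2\alpha\mu\ge64\ln(eB)$. With $R_0=\|w^*\|_\infty+\|w_0-w^*\|+G/\mu$,*
$$\mathbb E\|\bar w_K-w^*\|^2\le\frac{\|w_0-w^*\|^2}{\alpha^2\mu^2K^2}+\frac{c\,(\alpha^2G^2+16dR_0^2/n^2)}{\alpha^2\mu^2K}.$$

*(b) If $\kappa\ge384n^2$, there are a quadratic $f\in\mathcal F(\mu,L)$ and a start $w_0$ such that, with exact gradients, $\mathbb E\|\bar w_K-w^*\|^2\to\infty$ for every $\alpha\in(0,2/L]$.*

With $\alpha=1/L$, part (a) applies up to $\kappa=n^2/(64\ln(eB))$. Part (b) shows that this range is optimal up to a factor $O(\log B)$. We do not close this logarithmic gap.

### 4.2. General Strongly Convex Objectives

For general objectives our bounds match exactly.

**Theorem 2.** *Every format has an unbiased quantizer such that, for all $f\in\mathcal F(\mu,L)$, SWALP with $\alpha=2/(L+\mu)$ satisfies*
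$$\mathbb E\|w_t\|\le\frac{q}{\cos\varphi}\,\mathbb E\|w_{t-1}\|+\frac{\alpha(\|\nabla f(0)\|+G)}{\cos\varphi}.$$
*In particular, $\sup_K\mathbb E\|\bar w_K-w^*\|<\infty$ whenever $\kappa<\kappa_*$.*

We do not claim that this quantizer is efficient. Our main result is that no unbiased method has a larger stable range.

**Theorem 3.** *Let $\mathcal C$ be a format, $\kappa\ge\kappa_*$ and $M>0$. Put $\gamma=L\sin^2(\varphi/2)-\mu\cos^2(\varphi/2)\ge0$. There are $f\in\mathcal F(\mu,L,M)$ and a unit vector $u$ such that*
$$-u\cdot\nabla f(w)\ \ge\ \mu+\gamma\|w\|\qquad\text{for every }w\in\mathcal C.\tag{3}$$
*On this $f$, every unbiased method, from every start, satisfies*
$$\mathbb E[u\cdot x_t]\ge u\cdot x_0+\mu\sum_{s\le t}\alpha_s\qquad\text{and}\qquad\mathbb E\|\bar x_K-w^*\|\to\infty .$$
*For SWALP started at $w_0=0$, moreover, $\mathbb E[u\cdot w_t]\ge\alpha\mu\,(1+\alpha\gamma/\cos\varphi)^{t-1}$ for $t\ge1$.*

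The objective has a widening conical valley that contains no representable point. Every representable point lies on a steep wall. Because the valley widens, each wall pushes partly along its axis $u$. For $\kappa\ge\kappa_*$ this push exceeds the pull back towards the minimizer, however far out the iterate is. Averaging cannot help, since all available gradients agree in sign along $u$.

The growth rates also match. At $\alpha=2/(L+\mu)$ we have $\alpha\gamma=q-\cos\varphi$. The factor $1+\alpha\gamma/\cos\varphi$ in Theorem 3 then equals the factor $q/\cos\varphi$ in Theorem 2.

The length scale of the construction grows like $1/M$. A small $M$ gives no protection because the format has no preferred scale. In fixed point, the gap $\delta$ supplies one.

### 4.3. Block Floating Point

**Theorem 4.** *Consider BFP with any number of blocks, and let $\omega$ be as in (1).*

*(a) The threshold satisfies $4/\omega<\kappa_*\le16n^2/(B-1)+10$. For real scales, or for a single dyadic block,*
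$$\frac{16n^2}{B-1}<\kappa_*\le\frac{16n^2}{B-1}+10 .$$

*(b) If $\kappa\le4/\omega$, then $q\sqrt{1+\omega}<1$. For every $f\in\mathcal F(\mu,L)$, SWALP with standard rounding and $\alpha=2/(L+\mu)$ then satisfies*
$$\limsup_t\mathbb E\|w_t-w^*\|^2\le V:=\left(\frac{\sqrt{1+\omega}\,\alpha G+\sqrt\omega\,\|w^*\|}{1-q\sqrt{1+\omega}}\right)^2 .$$
*If also $f\in\mathcal F(\mu,L,M)$, then $\limsup_K\mathbb E\|\bar w_K-w^*\|\le MV/(2\mu)$.*

With real scales, standard rounding thus comes within an additive $10$ of the best possible threshold. Part (b) uses only unbiasedness and the variance bound in (1). Since divergence occurs at $\omega\kappa=4+10\omega$, and $\omega$ can be arbitrarily small, the constant $4$ is optimal.

Divergence in mean could be caused by rare trajectories. The next theorem excludes this explanation when there are many blocks.

**Theorem 5.** *Fix $n,B,\mu,L$ with $\kappa>16n^2/(B-1)+10$, and fix $0<\alpha\le1/L$. For all sufficiently large $k$ and every $M>0$, there is $f\in\mathcal F(\mu,L,M)$ with the following property. Under SWALP with standard rounding, exact gradients and $w_0=0$, both $\|w_t\|$ and $\|\bar w_K\|$ grow exponentially, almost surely.*

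## 5. Examples

**Block Design.** For 8-bit mantissas ($n=127$), Theorem 4 gives these values.

| Block | $B$ | One block, or real scales | Dyadic, any $k$ |
|---|---|---|---|
| Short block | $32$ | $8324<\kappa_*<8335$ | $2016<\kappa_*<8335$ |
| One $512\times3\times3$ filter | $4608$ | $56<\kappa_*<67$ | $14<\kappa_*<67$ |
| Tensor of 512 such filters | $2359296$ | $\kappa_*<11$ | $\kappa_*<11$ |

The ordering agrees with the advantage of small blocks reported by Yang et al., although we prove nothing about neural networks.

**Squared Hinge Loss.** The mechanism also appears in an ordinary linear classifier. Take one block $w=(z,y_1,\dots,y_m)$, with $m=B-1$, and $2m$ examples defined by
$$a_j\cdot w=y_j-\frac z{4n},\qquad b_j\cdot w=\frac{3z}{4n}-y_j.$$
With $\Lambda=\mu(16n^2/m+8)$, let
$$f(w)=\frac\mu2\|w\|^2+\frac\Lambda2\sum_{j=1}^m\big[(1-a_j\cdot w)_+^2+(1-b_j\cdot w)_+^2\big].$$
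Put $h_j=(1-a_j\cdot w)_++(1-b_j\cdot w)_+$. At a representable point, either $y_j\le0$ or $y_j\ge z/n$. In both cases $h_j\ge1+z/(4n)$ and $h_j\ge y_j/4$. For $\tilde u=(1,\frac1{2n},\dots,\frac1{2n})$, it follows that
$$-\tilde u\cdot\nabla f(w)=\frac\Lambda{4n}\sum_jh_j-\mu z-\frac\mu{2n}\sum_jy_j\ge\Big(\frac\Lambda{4n}-\frac{4n\mu}m-\frac{2\mu}n\Big)\sum_jh_j+4n\mu=4n\mu .$$
As in the proof of Theorem 3, every unbiased method diverges in mean, including minibatch SWALP.

## 6. Conclusion

In a format with unlimited exponent range, unbiased low-precision training can be stabilized on all smooth strongly convex objectives exactly when $\kappa<\cot^2(\varphi/2)$. The limit comes from where gradients can be evaluated, so a more precise accumulator does not raise it. It remains open whether quadratics need the $\log B$ factor, and what threshold governs adaptive methods.

## References

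- Bullo, F. and Liberzon, D. Quantized control via locational optimization. *IEEE Trans. Automatic Control*, 2006.
- Chraibi, S., Khaled, A., Kovalev, D., Richtárik, P., Salim, A. and Takáč, M. Distributed fixed point methods with compressed iterates. arXiv:1912.09925, 2019.
- Dorfman, R., Vargaftik, S., Ben-Itzhak, Y. and Levy, K. Y. DoCoFL: Downlink compression for cross-device federated learning. arXiv:2302.00543, 2023.
- Elia, N. and Mitter, S. K. Stabilization of linear systems with limited information. *IEEE Trans. Automatic Control*, 2001.
- Gandikota, V., Kane, D., Maity, R. K. and Mazumdar, A. vqSGD: Vector quantized stochastic gradient descent. *AISTATS*, 2021.
- Khaled, A. and Richtárik, P. Gradient descent with compressed iterates. arXiv:1909.04716, 2019.
- Kim, N. and Park, S. On gradient descent with stochastic rounding on fixed-point grids for quadratic objectives. arXiv:2612.06845, 2026.
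- Li, H., De, S., Xu, Z., Studer, C., Samet, H. and Goldstein, T. Training quantized nets: A deeper understanding. *NeurIPS*, 2017.
- Li, Z. and De Sa, C. Dimension-free bounds for low-precision training. *NeurIPS*, 2019.
- Rio, E. Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoretical Probability*, 2009.
- Wang, Z. and Mahoney, M. W. Where, when, and how many bits? Scaling laws for SGD with stochastic rounding. arXiv:2610.41074, 2026.
- Yang, G., Zhang, T., Kirichenko, P., Bai, J., Wilson, A. G. and De Sa, C. SWALP: Stochastic weight averaging in low-precision training. *ICML*, 2019. arXiv:1904.11943.
- Zadeh, B. and Constantinides, G. A. Direction-preserving number representations. arXiv:2605.07662, 2026.

## A. Overview

Sections B–F prove Theorems 1–5 in order. The main construction is Lemma 1 in Section D. Throughout, $\zeta_t=w_t-v_t$ denotes the rounding error.

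We use two known facts. First, for $f\in\mathcal F(\mu,L)$ and $\alpha=2/(L+\mu)$, the map $w\mapsto w-\alpha\nabla f(w)$ is $q$-Lipschitz. Second, for $p\ge2$, real martingale differences $X_i\in L^p$ satisfy (Rio, 2009)
$$\Big\|\sum_iX_i\Big\|_{L^p}^2\le(p-1)\sum_i\|X_i\|_{L^p}^2.\tag{4}$$

## B. Proof for Theorem 1

**Part (a).** Let $J=I-\alpha\nabla^2f$, so $\|J\|\le1-\alpha\mu$. Unrolling the iteration gives
$$v_t=\Big[w^*+J^t(w_0-w^*)-\alpha\sum_{s\le t}J^{t-s}\xi_s\Big]+\sum_{s<t}J^{t-s}\zeta_s .$$
Every coordinate of the bracket has magnitude at most $R_0$.

Set $p=2\ln(eB)$, so $B^{1/p}\le2$. Let $D_t$ be the largest $L^p$ norm of $\|v_{s,b}\|_\infty$ over steps $s\le t$ and blocks $b$, with $D_0=0$. Then $\|\zeta_{s,j}\|_{L^p}\le2D_s/n$ for every coordinate $j$.

Ordered by step and then by coordinate, the $\zeta_{s,j}$ are martingale differences. For each $i$,
$$\sum_{r\ge1}\sum_j(J^r)_{ij}^2\le\sum_{r\ge1}(1-\alpha\mu)^{2r}\le\frac1{2\alpha\mu}.$$
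By (4) and the assumption on $n$,
$$\|v_{t,i}\|_{L^p}\le R_0+\sqrt{\frac p{2\alpha\mu}}\cdot\frac{2D_{t-1}}n\le R_0+\frac{D_{t-1}}4 .$$
Taking a maximum over the $B$ coordinates of a block multiplies this bound by at most $B^{1/p}\le2$. Induction gives $D_t\le4R_0$. Hence $\mathbb E\|\zeta_t\|^2\le dD_t^2/n^2\le16dR_0^2/n^2$.

The averaging step follows Yang et al. With $\eta_s=\zeta_s-\alpha\xi_s$,
$$w_t-w^*=J^t(w_0-w^*)+\sum_{s\le t}J^{t-s}\eta_s.$$
Sum over $t=c,2c,\dots,Kc$. Each resulting coefficient is a sum of distinct powers of $J$, so its norm is at most $1/(\alpha\mu)$. Orthogonality of martingale differences gives
$$\mathbb E\|\bar w_K-w^*\|^2\le\frac{\|w_0-w^*\|^2+cK\sup_s\mathbb E\|\eta_s\|^2}{\alpha^2\mu^2K^2}.\tag{5}$$
Finally, $\mathbb E\|\eta_s\|^2\le\alpha^2G^2+16dR_0^2/n^2$.

**Part (b).** We use two coordinates of one block. All others get the objective $\mu w_i^2/2$, start at zero and stay there.

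No representable vector has slope strictly between $1-1/n$ and $1$. The angle $2\chi$ between the lines with these slopes has tangent $1/(2n-1)$, so $\tan\chi\ge\frac12\sin2\chi\ge1/(4n)$. Let $s$ be the coordinate along their bisector and $r$ the perpendicular coordinate. Every representable point then satisfies $|r|\ge|s|/(4n)$.

Take $f=\mu s^2/2+Lr^2/4$ and $w_0=(n,n)$. The bisector has slope in $[\frac12,1]$, and the two original coordinates are rounded independently. So each rounding adds at least a quarter as much variance to $s$ as to $r$.

Let $U_t=\mathbb E[s_t^2-r_t^2/4]$. Since $1-(1-\alpha L/2)^2\ge\alpha L/2$,
$$\begin{aligned}U_t&\ge U_{t-1}-2\alpha\mu\,\mathbb Es_{t-1}^2+\frac{\alpha L}8\,\mathbb Er_{t-1}^2\\&\ge U_{t-1}+\alpha\Big(\frac L{128n^2}-2\mu\Big)\mathbb Es_{t-1}^2\ \ge\ (1+\alpha\mu)U_{t-1}.\end{aligned}$$
We have $U_0>0$ because $\chi<\pi/4$, so $\mathbb Es_t^2$ grows exponentially. For $t'\ge t$, $\mathbb E[s_ts_{t'}]=(1-\alpha\mu)^{t'-t}\,\mathbb Es_t^2\ge0$. Thus $\mathbb E\|\bar w_K\|^2\ge\mathbb Es_{Kc}^2/K^2\to\infty$, while $w^*=0$. ∎

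## C. Proof for Theorem 2

Let $\mathcal D=\{w/\|w\|:w\in\mathcal C\setminus\{0\}\}$. It is the continuous image of $\mathcal C\cap\{1\le\|w\|\le2\}$, so it is compact. Its support function is at least $\cos\varphi$ in every unit direction. Therefore its convex hull contains the ball of radius $\cos\varphi$ about the origin.

Set $Q(0)=0$. For $v\ne0$, Carathéodory's theorem gives a finitely supported random direction $\Theta\in\mathcal D$ with $\mathbb E\Theta=\cos\varphi\cdot v/\|v\|$. For some $a\in[1,2]$ depending on $\Theta$, all points $2^ja\Theta$ with $j\in\mathbb Z$ lie in $\mathcal C$. These choices range over compact sets with closed graphs, so they can be made measurably.

Round the length $\|v\|/\cos\varphi$, without bias, to an adjacent value $\ell$ in $\{2^ja\}$. Set $Q(v)=\ell\Theta$. Then
$$\mathbb E\,Q(v)=v,\qquad\mathbb E\|Q(v)\|=\|v\|/\cos\varphi .$$
The gradient step is $q$-Lipschitz, so $\|v_t\|\le q\|w_{t-1}\|+\alpha(\|\nabla f(0)\|+G)$. This proves the recursion. If $\kappa<\kappa_*$, then $q/\cos\varphi<1$, so the iterates and their averages are bounded in mean. ∎

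## D. Proof for Theorem 3

**Lemma 1.** *Let $u\in\mathbb R^d$ be a unit vector, $d\ge2$, $0<\beta<\pi/4$ and $M>0$. Suppose $\gamma=L\sin^2\beta-\mu\cos^2\beta\ge0$. There is $f\in\mathcal F(\mu,L,M)$, invariant under orthogonal maps fixing $u$, such that*
$$u\cdot w\le\|w\|\cos2\beta\quad\Longrightarrow\quad-u\cdot\nabla f(w)\ge\mu+\gamma\|w\|.$$

*Proof.* Consider a circular cone and its polar:
$$\Gamma=\{x:u\cdot x\ge\|x\|\cos\beta\},\qquad\Gamma^\circ=\{y:u\cdot y\le-\|y\|\sin\beta\}.$$
Let $\Pi$ be the projection onto $\Gamma^\circ$. By Moreau's decomposition, $x-\Pi x$ is the projection of $x$ onto $\Gamma$. The function $\frac12\operatorname{dist}(x,\Gamma)^2$ is convex with $1$-Lipschitz gradient $\Pi x$. Hence
$$f_0(x)=\frac\mu2\|x\|^2+\frac{L-\mu}2\operatorname{dist}(x,\Gamma)^2$$
belongs to $\mathcal F(\mu,L)$, and $\nabla f_0(x)=\mu x+(L-\mu)\Pi x$.

Suppose $u\cdot w\le\|w\|\cos2\beta$. Write $w=\|w\|(u\cos\psi+e\sin\psi)$, where $e\perp u$ is a unit vector and $\psi\in[2\beta,\pi]$. Let $x=w-Ru$ with $R>0$.

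The unit vector $\nu=e\cos\beta-u\sin\beta$ lies in $\Gamma^\circ$, so $\nu\cdot(x-\Pi x)\le0$. Since $\psi-\beta\in[\beta,\pi-\beta]$,
$$\|\Pi x\|\ge\nu\cdot\Pi x\ge\nu\cdot x=\|w\|\sin(\psi-\beta)+R\sin\beta\ge\|w\|\sin\beta .$$
Because $\Pi x\in\Gamma^\circ$, we get $-u\cdot\Pi x\ge\|w\|\sin^2\beta$. Therefore
$$-u\cdot\nabla f_0(w-Ru)\ge\mu R+\big[(L-\mu)\sin^2\beta-\mu\cos2\beta\big]\|w\|=\mu R+\gamma\|w\|.\tag{6}$$

It remains to smooth $f_0$. Let $Z\sim\mathcal N(0,I_d)$, $r=L/M$ and $R=1+\kappa r\sqrt d$. Define
$$f(w)=\mathbb Ef_0(w-Ru+rZ).$$
Then $f\in\mathcal F(\mu,L)$, and $f$ has the stated symmetry. Gaussian integration by parts gives
$$\nabla^2f(w)=r^{-1}\,\mathbb E\big[\nabla f_0(w-Ru+rZ)Z^\top\big].$$
So for unit vectors $a,b$,
$$\big|a^\top(\nabla^2f(w)-\nabla^2f(w'))b\big|\le r^{-1}L\|w-w'\|\,\mathbb E|Z\cdot b|\le M\|w-w'\|.$$
Finally, $\|\nabla f(w)-\nabla f_0(w-Ru)\|\le Lr\sqrt d=\mu(R-1)$. Subtracting this from (6) proves the lemma. ∎

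*Proof of Theorem 3.* Let $u$ attain the minimum that defines $\varphi$. Then $u\cdot w\le\|w\|\cos\varphi$ on $\mathcal C$, and Lemma 1 with $\beta=\varphi/2$ gives (3).

Put $\pi_t=-\mathbb E[u\cdot p_t]$ and $s_t=\mathbb E[u\cdot x_t]$. By (2) and (3),
$$\pi_t\ge\rho_t\pi_{t-1}+\mu+\gamma\,\mathbb E\|w_{t-1}\|.$$
Since $\pi_0=0$, every $\pi_t$ is nonnegative. Hence
$$s_t=s_{t-1}+\alpha_t\pi_t\ge s_{t-1}+\alpha_t\big(\mu+\gamma\,\mathbb E\|w_{t-1}\|\big).\tag{7}$$
Thus $s_t\ge s_0+\mu\sum_{i\le t}\alpha_i\to\infty$, and
$$\mathbb E\|\bar x_K-w^*\|\ge\frac1K\sum_{j=1}^Ks_{jc}-u\cdot w^*\to\infty.$$

For SWALP, $x_t=w_t\in\mathcal C$, so $\mathbb E\|w_{t-1}\|\ge s_{t-1}/\cos\varphi$. Then (7) gives $s_t\ge(1+\alpha\gamma/\cos\varphi)s_{t-1}+\alpha\mu$. Starting from $s_0=0$ yields the last claim. ∎

## E. Proof for Theorem 4

Put
$$m=B-1,\qquad\varphi_0=\frac12\arctan\frac{\sqrt m}n,\qquad\theta=\frac1{\sqrt{n^2+m}+n}.$$
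The half-angle formula gives $\theta\sqrt m=\tan\varphi_0<1$. So $u_0=(1,\theta,\dots,\theta)\cos\varphi_0\in\mathbb R^B$ is a unit vector, and so is $u=(u_0,\dots,u_0)/\sqrt k\in\mathbb R^d$.

**Lemma 2.** *Every BFP vector $w$ satisfies $u\cdot w\le\|w\|\cos\varphi_0$. In particular, $\varphi\ge\varphi_0$.*

*Proof.* We first show that a representable block $(z,y)\in\mathbb R\times\mathbb R^m$ satisfies $z+\theta\|y\|_1\le\|(z,y)\|$. For $z\le0$ this follows from $\theta\sqrt m<1$.

For $z>0$, rescale so that $z=n$. Every nonzero entry of $y$ then has magnitude at least $1$. With $Y=\|y\|$, this gives $\|y\|_1\le\min(Y^2,\sqrt m\,Y)$. Also
$$\|(z,y)\|-z=\frac{Y^2}{\sqrt{n^2+Y^2}+n}.$$
The denominator is at most $1/\theta$ if $Y\le\sqrt m$, and at most $Y/(\theta\sqrt m)$ otherwise. In either case the right side is at least $\theta\|y\|_1$.

Thus $u_0\cdot w_b\le\|w_b\|\cos\varphi_0$ for every block. Sum over blocks and use $\sum_b\|w_b\|\le\sqrt k\,\|w\|$. ∎

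**Part (a).** For $0<\tau<\pi/2$, the identity $\cot(\tau/2)=\cot\tau+\csc\tau$ implies
$$4\cot^2\tau<\cot^2(\tau/2)\le4\cot^2\tau+2 .$$
Lemma 2 and two applications of the upper inequality give
$$\kappa_*\le\cot^2(\varphi_0/2)\le16\cot^2(2\varphi_0)+10=16n^2/m+10.\tag{8}$$

For the other direction, let the unit vector $v$ attain the minimum defining $\varphi$, and let $Q$ be standard rounding. By (1),
$$1=\mathbb E[v\cdot Q(v)]\le\cos\varphi\;\mathbb E\|Q(v)\|\le\cos\varphi\sqrt{1+\omega}.$$
Hence $\tan^2\varphi\le\omega$, and $\kappa_*>4\cot^2\varphi\ge4/\omega$. A single block represents the same directions with dyadic and real scales, so its two thresholds coincide.

**Part (b).** If $\omega\le4/\kappa$, then
$$q^2(1+\omega)\le\frac{(\kappa-1)^2(\kappa+4)}{\kappa(\kappa+1)^2}=1-\frac{8\kappa-4}{\kappa(\kappa+1)^2}<1 .$$
Let $a_t=(\mathbb E\|w_t-w^*\|^2)^{1/2}$ and $b_t=(\mathbb E\|v_t-w^*\|^2)^{1/2}$. The gradient step gives $b_t\le qa_{t-1}+\alpha G$. Unbiasedness and (1) give
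$$a_t^2\le b_t^2+\omega(b_t+\|w^*\|)^2\le\big(\sqrt{1+\omega}\,b_t+\sqrt\omega\,\|w^*\|\big)^2 .$$
Combining the two bounds yields $\limsup_ta_t^2\le V$.

For the average, let $J=I-\alpha\nabla^2f(w^*)$, so $\|J\|\le q=1-\alpha\mu$. Taylor's theorem gives
$$w_t-w^*=J(w_{t-1}-w^*)+\eta_t-\alpha r_t,\qquad\|r_t\|\le\frac M2\|w_{t-1}-w^*\|^2 .$$
Here $\eta_t=\zeta_t-\alpha\xi_t$ are martingale differences with uniformly bounded second moments. Unroll this recursion. As in (5), the initial condition and the $\eta_t$ contribute a vanishing amount to $\bar w_K-w^*$. The remaining part of $w_t-w^*$ has expected norm at most
$$\frac{\alpha M}2\sum_{s\le t}q^{t-s}a_{s-1}^2,$$
whose limit superior is at most $MV/(2\mu)$. Averaging preserves this bound. ∎

## F. Proof for Theorem 5

Take $u$ from Lemma 2, and $f$ from Lemma 1 with $\beta=\varphi_0/2$. By (8), the corresponding $\gamma$ is positive. It does not depend on $k$ or $M$.

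*The iterates stay entrywise nonnegative.* Let $w\ge0$ be representable. Put $X=u\cdot w\ge0$ and $w_\perp=w-Xu$. By the symmetry of $f$,
$$\nabla f(w)=\ell w_\perp+(u\cdot\nabla f(w))\,u$$
for a scalar $\ell$. The gradients at $Xu\pm w_\perp$ differ by $2\ell w_\perp$, so we may take $\ell\in[\mu,L]$. The next point before rounding is
$$v=(1-\alpha\ell)w+\alpha\big(\ell X-u\cdot\nabla f(w)\big)u .$$
Both coefficients are nonnegative, so $v\ge0$ and $Q(v)\ge0$.

*The gradient step expands along $u$.* Lemma 1 gives $u\cdot v\ge X+\alpha\mu+\alpha\gamma\|w\|>0$. Consequently, with $A=1+1/(\alpha\gamma)$,
$$u\cdot v\ge(1+\alpha\gamma)X,\qquad\|v\|\le\|w_\perp\|+u\cdot v\le A\,(u\cdot v).$$

*Rounding loses little.* Let $Y=(u\cdot Q(v))/(u\cdot v)$. Given $v$, it has mean $1$, and independence gives
$$\operatorname{Var}Y\le\frac1{(u\cdot v)^2}\sum_b\frac{\Delta_b^2}{4k}\le\frac{A^2}{kn^2}.$$
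The largest entry of block $b$ is at least $n\Delta_b/2\ge\Delta_b$, so it is rounded to at least half its value. Since all entries are nonnegative,
$$u_0\cdot Q(v)_b\ge\tfrac12\theta\cos\varphi_0\,\|v_b\|_\infty,\qquad u_0\cdot v_b\le(1+m\theta)\cos\varphi_0\,\|v_b\|_\infty.$$
Hence $Y\ge y_0:=\theta/(2+2m\theta)$.

For $y\ge y_0$ we have $\ln y\ge(y-1)-(y-1)^2/y_0$ and $|\ln y|\le|y-1|/y_0$. So $\ln Y$ has a uniformly bounded conditional second moment, and its conditional mean is at least $-A^2/(kn^2y_0)$. Choose $k$ large enough that this is at least $-\frac12\ln(1+\alpha\gamma)$.

Let $X_t=u\cdot w_t$, and let $Y_t$ be the ratio $Y$ at step $t$. Then $X_1>0$, and for $t\ge2$,
$$\ln X_t\ge\ln X_{t-1}+\ln(1+\alpha\gamma)+\ln Y_t .$$
The strong law for martingale differences with bounded second moments gives
$$\liminf_t\frac{\ln X_t}t\ge\frac12\ln(1+\alpha\gamma)>0\quad\text{almost surely}.$$
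Finally, $\|w_t\|\ge X_t$, and $\|\bar w_K\|\ge X_{Kc}/K$ because every $X_t$ is nonnegative. ∎
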